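# Simulated annealing of concave criteria with polynomial finite-time guarantees in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a proposal distribution on a box of any dimension for which the Metropolis algorithm has spectral gap at least $c\beta^{-3}$, at inverse temperature $\beta$, for every concave criterion with values in $[0,1]$. No smoothness or Lipschitz condition is needed. It follows that algebraic cooling schedules converge in total variation, uniformly in the dimension. On some convex domains no proposal has a polynomial gap, but a slight contraction of the domain always restores a polynomial convergence time. For expected-value criteria, Müller's algorithm fails under every algebraic schedule when its offset is fixed, and has polynomial cost when the offset is large.

## I. Introduction

Blind search reaches the best $\alpha$ fraction of any domain after about $1/\alpha$ trials, whatever the number of variables. For $\alpha=10^{-30}$ this is of no use. Simulated annealing [2] is meant to do better, by running a Markov chain whose equilibrium distribution favours good points.

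Lecchini-Visintini, Lygeros and Maciejowski [1] showed that the equilibrium distribution has this advantage. At an inverse temperature $\beta$ of order $\epsilon^{-1}\log(1/\alpha)$, a typical point is within $\epsilon$ in value of the best $\alpha$ fraction, in any dimension. Their general bound on the time needed to reach equilibrium is, however, exponential in $\beta$. They observed that an algebraic cooling schedule would give a cost polynomial in $1/\epsilon$ and $\log(1/\alpha)$. They left open the design of the proposal and the proof of convergence.

Some structure is necessary, because the indicator of a hidden set of measure $\alpha$ cannot be maximized faster than by blind search. In this paper we answer the question for concave criteria.

- On a box, one explicit proposal gives a spectral gap of at least $c\beta^{-3}$ for every concave criterion in every dimension. No proposal can guarantee more than order $\beta^{-2}$. The iteration counts anticipated in [1] follow for all schedules $\lfloor k^a\rfloor$ with $a<1/4$.
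- There are convex domains on which the worst-case gap of every proposal is at most $e^{-c\sqrt\beta}$. After a slight contraction, every convex domain admits a polynomial convergence time independent of the dimension.
- The algorithm for expected-value criteria [4], [5], which motivated [1], does not attain the anticipated rates with a fixed offset, for any proposal. A large offset gives polynomial rates.

Our work draws on two lines of research. The first concerns bounded perturbations of a reference measure. The Holley–Stroock argument [6] gives Markov chain Monte Carlo (MCMC) bounds that are free of the dimension but exponential in $\beta$; see [7] for boxes. Milman [8] showed that, for log-concave targets, the Euclidean Poincaré constant deteriorates only polynomially. This is the closest antecedent of our Theorem 2. It does not control a Metropolis chain, since a concave criterion such as $\min\{1,n\min_i\theta_i\}$ has slope $n$ on a constant fraction of $[0,1]^n$. We need an inequality in a metric that stretches the boundary layer, and in the corresponding coordinates the target need not be log-concave.

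The second line is localization [9], [10]. Following Chen and Eldan [10], we reveal information about the sample gradually and control the loss of variance by spectral independence [11]. Non-Gaussian observations have been used for related purposes in [12], [13]. Our ingredients are a spectral independence bound, linear in $\beta$, for arbitrary bounded perturbations of product measures, and Gamma-distributed observations that build up a logarithmic barrier.

Section II fixes the setting. Section III states the results for boxes, Section IV those for other convex domains, and Section V those for expected-value criteria. Section VI compares them with other methods, and Section VII concludes. All proofs are in the Appendix.

## II. Approximate optimizers and target distributions

Throughout, $c$ and $K$ denote positive universal constants whose values may change from line to line. We write $\lambda$ for the uniform probability measure on the domain $\Theta\subset\mathbb R^n$.

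**Assumption 1.** $\Theta$ is a convex body and $U:\Theta\to[0,1]$ is concave.

Section III uses a second assumption. Other boxes reduce to this one by scaling.

**Assumption 2.** $\Theta=[0,1]^n$.

The following notion is from [1], which builds on Vidyasagar [3].

**Definition 1.** A point $\theta$ is an *approximate domain optimizer* with value imprecision $\epsilon$ and residual domain $\alpha$ if $\lambda\{\theta':U(\theta')>U(\theta)+\epsilon\}\le\alpha$. The set of these points is $\Theta(\epsilon,\alpha)$.

The target distributions are $\pi(d\theta;J,\delta)\propto[U(\theta)+\delta]^J\lambda(d\theta)$, with exponent $J\ge1$ and offset $\delta>0$. Let $\epsilon,\alpha\in(0,1]$ and $\sigma\in(0,1)$. By [1, Corollary 3], for any measurable $U$ with values in $[0,1]$, the target gives mass at least $\sigma$ to $\Theta(\epsilon,\alpha)$ whenever
$$
J\ge\frac{1+\epsilon+\delta}{\epsilon}\Big[\log\frac{\sigma}{1-\sigma}+\log\frac1\alpha+2\log\frac{1+\delta}{\delta}\Big].\tag{1}
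$$

For $\beta\ge1$, let $\mathcal F_\beta$ be the class of convex functions $f:\Theta\to[0,\beta]$, and put $\pi_f\propto e^{-f}\lambda$. Under Assumption 1, $\pi(\cdot\,;J,\delta)=\pi_f$ with
$$
f=J\log\frac{1+\delta}{U+\delta}\in\mathcal F_\beta\qquad\text{for any }\beta\ge\max\{1,\,J\log(1+1/\delta)\}.\tag{2}
$$
The class also contains the usual Gibbs distributions, proportional to $e^{\beta U}\lambda$.

As in [1], *Algorithm I* is the Metropolis–Hastings algorithm. For a symmetric proposal, it accepts a proposed point $\tilde\theta$ with probability $\min\{1,e^{f(\theta)-f(\tilde\theta)}\}$. Each step uses one evaluation of $U$. The chain starts from $\lambda$, and $P_{\theta_k}$ is its law after $k$ steps. For a stationary chain we define
$$
\mathcal E(h)=\tfrac12\,\mathbb E[h(\theta_0)-h(\theta_1)]^2,\qquad \operatorname{gap}=\inf_h\frac{\mathcal E(h)}{\operatorname{Var}_{\pi_f}h}.
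$$

**Definition 2.** A *two-stage proposal* first draws a noisy observation $y$ of the current point. It then draws $\tilde\theta$ from the posterior distribution given $y$, computed with prior $\lambda$.

Such a proposal is symmetric and does not use $U$.

## III. Optimization with MCMC: dimension-free guarantees

Let $z(t)=\log\frac{t}{1-t}$, and let $\phi(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$, with $\phi=0$ elsewhere. The two-stage proposal $q_\beta$ performs the following steps independently for each coordinate $i$.

1. Set $y_i=z(\theta_i)+\xi_i/\beta$, where $\xi_i$ has density $\phi$.
2. Draw $\tilde\theta_i$ from the density on $(0,1)$ proportional to $t\mapsto\phi\big(\beta[y_i-z(t)]\big)$.

All coordinates move at once, and the step size does not decrease with $n$. Our main result is the following.

**Theorem 1.** Let Assumption 2 hold. For every $n$, every $\beta\ge1$ and every $f\in\mathcal F_\beta$, Algorithm I with proposal $q_\beta$ satisfies
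$$
\operatorname{gap}\ge c\,\beta^{-3},\qquad \|P_{\theta_k}-\pi_f\|_{\rm TV}\le K\exp\Big(\frac\beta2-\frac{ck}{\beta^3}\Big).\tag{3}
$$

The proof rests on a weighted Poincaré inequality, whose weights vanish at the boundary.

**Theorem 2.** Let Assumption 2 hold and let $f\in\mathcal F_\beta$. For every bounded $C^1$ function $h$ on $(0,1)^n$,
$$
\operatorname{Var}_{\pi_f}h\le K\beta\;\mathbb E_{\pi_f}\sum_{i=1}^n\theta_i^2(1-\theta_i)^2(\partial_ih)^2.\tag{4}
$$

The same inequality controls the Gibbs sampler. Write $\theta_{-i}$ for the coordinates other than $\theta_i$.

**Corollary 3.** Under the assumptions of Theorem 2, every $h\in L^2(\pi_f)$ satisfies
$$
\operatorname{Var}_{\pi_f}h\le K\beta^3\sum_i\mathbb E_{\pi_f}\operatorname{Var}(h\mid\theta_{-i}).
$$
Hence the random-scan Gibbs sampler has gap at least $c/(n\beta^3)$.

There is little room to improve the exponents in (3) and (4).

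**Proposition 4.** Let Assumption 2 hold and let $\beta\ge20$.

(i) For $n=\lfloor\beta/10\rfloor$, there is an $f\in\mathcal F_\beta$ for which the best constant in (4) is at least $c\beta$, and the gap with $q_\beta$ is at most $K\beta^{-3}$.

(ii) For $n\ge3$ and any proposal, symmetric or not, there is an $f\in\mathcal F_\beta$ with gap at most $K\beta^{-2}$.

We now turn to cooling schedules. When the exponent is $J_k$, we use $q_\beta$ with the smallest $\beta$ allowed by (2).

**Corollary 5.** Let Assumptions 1 and 2 hold. Fix $\delta>0$ and $0<a<1/4$, and let $J_k=\lfloor k^a\rfloor$. Let $k_J<(J+1)^{1/a}$ be the last step at which $J_k=J$. Then
$$
\|P_{\theta_{k_J}}-\pi(\cdot\,;J,\delta)\|_{\rm TV}\le A\exp\big(-J^{1/a-4}/A\big),
$$
where $A$ depends only on $a$ and $\delta$.

Together with (1), this gives the iteration counts $(1/\epsilon)^{1/a}$ and $(\log 1/\alpha)^{1/a}$ anticipated in [1, Section VI]. A constant schedule gives a simpler stopping rule.

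**Corollary 6.** Let Assumptions 1 and 2 hold. Given $\epsilon,\alpha\in(0,1]$, $\rho\in(0,1)$ and $\delta\ge1$, set
$$
\beta=\frac4\epsilon\log\frac{8}{\alpha(1-\rho)},\qquad J=\lfloor\beta\delta\rfloor.\tag{5}
$$
Then Algorithm I with proposal $q_\beta$ satisfies $P_{\theta_k}(\Theta(\epsilon,\alpha))\ge\rho$ for all $k\ge K\beta^4$. The same holds for any measurable $U:\Theta\to[0,1]$ that is uniformly within $1/\beta$ of a concave criterion with values in $[0,1]$.

## IV. Convergence on other convex domains

Theorem 1 does not extend to all convex bodies.

**Theorem 7.** For every $\beta\ge K$ there is a convex body $\Theta$ with the following property. For any proposal on $\Theta$, there is an $f\in\mathcal F_\beta$ for which Algorithm I has gap at most $e^{-c\sqrt\beta}$.

The construction uses random polytopes of the kind introduced by Nazarov [14]. Its functions are very steep close to the boundary, which suggests removing a boundary layer.

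Place the origin at the centroid of $\Theta$ and let $\Theta_r=(1-r)\Theta$. Choose linear coordinates in which the uniform distribution on $\Theta_r$ has identity covariance. On $\Theta_r$ we use the two-stage proposal with observation $y=\theta+\xi/\sqrt\tau$, where $\xi$ is standard Gaussian. This is one step of the proximal sampler [15] for the uniform distribution.

**Theorem 8.** There is a universal constant $K_0$ with the following property. Let $\Theta$ be any convex body, $f\in\mathcal F_\beta$, $r\in(0,\frac12]$ and $\eta\in(0,1)$. Put
$$
M=\beta+\log\frac1{r\eta},\qquad\tau=K_0\beta^2M/r^2.
$$
Then Algorithm I on $\Theta_r$, started from the uniform distribution on $\Theta_r$, satisfies
$$
\|P_{\theta_k}-\pi_f(\cdot\mid\Theta_r)\|_{\rm TV}\le\eta\qquad\text{for all }k\ge K\beta^4M^2/r^2.\tag{6}
$$

The contraction costs little in optimization. By concavity, $U((1-r)\theta')\ge U(\theta')-r$. An approximate domain optimizer on $\Theta_r$ with parameters $(\epsilon,\alpha)$ therefore belongs to $\Theta(\epsilon+r,\alpha)$. Take $r=\epsilon\le\frac12$, $\eta=(1-\rho)/4$ and the parameters (5). Then, on any convex body, $K\beta^6/\epsilon^2$ steps give a point of $\Theta(2\epsilon,\alpha)$ with confidence $\rho$.

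Theorem 8 uses the recent proof of the Kannan–Lovász–Simonovits conjecture [16], [17]. With the earlier published bound [18], the same argument loses logarithmic factors in $n$. The results for boxes use neither.

## V. Expected-value criteria

Now let $U(\theta)=\int g(x,\theta)P_x(dx;\theta)$, with $0\le g\le1$. *Algorithm II* of [1], due to [4] and [5], replaces $[U(\tilde\theta)+\delta]^J$ in the acceptance ratio by
$$
\prod_{j=1}^J[g(x_j,\tilde\theta)+\delta],
$$
where $x_1,\dots,x_J$ are independent samples from $P_x(\cdot\,;\tilde\theta)$. The product attached to the current point is stored. Under a cooling schedule, we recompute it from a fresh batch when the exponent increases.

The growth rates in [1] treat $\delta$ as a constant. With that choice the algorithm fails even for affine criteria in one variable.

**Proposition 9.** Let $\Theta=[0,1]$, fix $\delta>0$ and $a>0$, and let $J_k=\lfloor k^a\rfloor$. There exist $\epsilon>0$ and two affine expected-value criteria with the following property. For any sequence of proposals and any $k$, Algorithm II has $P_{\theta_k}(\Theta(\epsilon,\frac14))\le0.55$ for at least one of the two criteria.

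The remedy is to increase $\delta$ together with $J$. The inverse temperature is about $J/\delta$, whereas the variance of the logarithm of the product is at most $J/\delta^2$. Keeping this variance bounded is a familiar rule for pseudo-marginal algorithms [19].

**Theorem 10.** Let Assumption 1 hold, let $J\le\delta^2$, and let $f$ and $\beta$ be as in (2). In the settings of Theorems 1 and 8, the total variation bounds (3) and (6) hold for Algorithm II after adding $K(k+1)e^{-\delta^2/(2J)}$ to their right-hand sides.

In (5), take $\delta=K\beta\log\frac{\beta}{1-\rho}$. The total number of samples of $x$ is then at most $K\beta^6\log\frac{\beta}{1-\rho}$ on a box. On a general convex body it is at most $K\beta^8\epsilon^{-2}\log\frac{\beta}{1-\rho}$.

## VI. Comparison with other approaches

Table I lists the number of evaluations of $U$ that suffice for an approximate domain optimizer at fixed confidence.

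| Method | Criterion and domain | Evaluations |
|---|---|---|
| Independent sampling [3] | arbitrary | $1/\alpha$ |
| Algorithm I, uniform proposal [1] | arbitrary | $\alpha^{-K/\epsilon}$ |
| Hit-and-run annealing [20] | concave, convex body | $n^{4.5}$, up to logarithms |
| Corollary 6 | concave, box | $\epsilon^{-4}\log^4(1/\alpha)$ |
| Theorem 8 | concave, convex body | $\epsilon^{-8}\log^6(1/\alpha)$ |

TABLE I: Growth rates of the number of evaluations.

For arbitrary noisy criteria, a factor $1/\alpha$ remains in the nearly optimal bounds of [21]. The method of [20] returns a point close to the optimal value, which is a stronger conclusion, and it is preferable in moderate dimension. It tolerates departures from concavity of order $\epsilon/n$, compared with $\epsilon/\log(1/\alpha)$ in Corollary 6.

Viewed as a sampling result, Theorem 1 should be compared with general log-concave samplers, whose cost is polynomial in $n$ [22]. The sampler of Gopi, Lee and Liu [23] uses a number of function values that is only polylogarithmic in $n$. It needs a Euclidean Lipschitz bound and a known strongly convex term, and Theorem 8 is close to it in spirit. We know of no earlier bound for the whole class $\mathcal F_\beta$ that is both independent of $n$ and polynomial in $\beta$.

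Our bounds count iterations and evaluations. On a box, a proposal takes $O(n)$ expected arithmetic operations. In Theorem 8, it requires a sample from a Gaussian restricted to $\Theta_r$. This uses no evaluation of $U$, but its cost depends on $n$.

## VII. Conclusions

For concave criteria, simulated annealing has finite-time guarantees that are polynomial in $1/\epsilon$ and $\log(1/\alpha)$ and independent of the dimension. On a box, this holds for Algorithm I and the targets of [1] without modification. On other domains we obtain it after a slight contraction, and for Algorithm II by using a large offset.

Two questions remain open. The best exponent of the gap on a box, over all proposals, lies between 2 and 3. We also do not know which domains other than boxes admit a polynomial gap.

## Appendix

The proof of Theorem 2 needs two lemmas. The first does not use convexity.

**Lemma 11.** Let $\mu$ be a product probability measure, and let $\nu\propto e^{-f}\mu$, where $0\le f\le\beta$ and $\beta\ge1$. For every $h\in L^2(\nu)$,
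$$
\sum_i\operatorname{Var}_\nu\big(\mathbb E_\nu[h\mid\theta_i]\big)\le144\,\beta\operatorname{Var}_\nu h.
$$

*Proof:* Put $h_i=\mathbb E_\nu[h\mid\theta_i]-\mathbb E_\nu h$. We may assume that the $h_i$ do not all vanish, and scale $h$ so that $\sum_i\mathbb E_\nu h_i^2=\beta$. Then $\operatorname{Cov}_\nu(h,\sum_ih_i)=\beta$. By Cauchy–Schwarz, it suffices to show that $\sum_ih_i$ has standard deviation at most $12\beta$ under $\nu$.

Let $S=\sum_i\min\{h_i^2,1\}$. We have $\nu\le e^\beta\mu$, and $e^{-u}\le1-u/2$ on $[0,1]$. Jensen's inequality and independence under $\mu$ give
$$
e^{-\beta}\le\mathbb E_\nu e^{-S}\le e^\beta\,\mathbb E_\mu e^{-S}\le\exp\big(\beta-\tfrac12\mathbb E_\mu S\big).
$$
Thus $\mathbb E_\mu S\le4\beta$.

Under $\nu$, the conditional law of $\theta_{-i}$ given $\theta_i$ is also at most $e^\beta$ times its law under $\mu$. Apply the same argument to $S$ without its $i$-th term, now using $e^u\le1+2u$ on $[0,1]$. This gives
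$$
\mathbb E_\nu[S\mid\theta_i]\le1+\beta+2\,\mathbb E_\mu S\le10\beta.
$$

Split $\sum_ih_i=H_0+H_1$, where $H_0$ collects the terms with $|h_i|\le1$. The sum $H_1$ has at most $S$ nonzero terms, so $H_1^2\le S\sum_ih_i^2$. Hence
$$
\mathbb E_\nu H_1^2\le\sum_i\mathbb E_\nu\big[h_i^2\,\mathbb E_\nu[S\mid\theta_i]\big]\le10\beta^2.
$$

Let $m=\mathbb E_\mu H_0$. Since $e^u\le1+u+u^2$ on $[-1,1]$, we have $\mathbb E_\mu e^{\pm(H_0-m)}\le\exp(\mathbb E_\mu S)\le e^{4\beta}$. Therefore $\mathbb E_\nu e^{|H_0-m|}\le2e^{5\beta}\le e^{6\beta}$, and $\nu\{|H_0-m|>6\beta+t\}\le e^{-t}$. It follows that $\|H_0-m\|_{L^2(\nu)}\le6\beta+\sqrt2$. Finally, $6\beta+\sqrt2+\sqrt{10}\,\beta\le12\beta$. ∎

**Lemma 12.** Let $X>0$ have a log-concave density. Given $X$, let $Y$ have the Gamma distribution with shape $s$ and rate $X$. For every square-integrable $h(X)$,
$$
\operatorname{Var}\mathbb E[h(X)\mid Y]\le16\,s\operatorname{Var}h(X).
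$$

*Proof:* Let $p$ and $F$ be the density and distribution function of $X$. The hazard rate $p/(1-F)$ is nondecreasing, so
$$
\frac{x\,p(x)}{1-F(x)}\ge-\log(1-F(x))\ge F(x).
$$
The density of $\log X$ at $\log x$ is therefore at least $\frac12\min\{F(x),1-F(x)\}$. By the one-dimensional Cheeger inequality [24], $\log X$ has Poincaré constant at most 16. That is, $\operatorname{Var}u(X)\le16\,\mathbb E[Xu'(X)]^2$.

For bounded $G$, let $u(x)=\mathbb E[G(Y)\mid X=x]$. Differentiation gives $xu'(x)=\operatorname{Cov}(G(Y),s-xY\mid X=x)$, and $xY$ has conditional variance $s$. Hence $\operatorname{Var}u(X)\le16s\operatorname{Var}G(Y)$.

Thus conditional expectation given $X$, acting on centred functions of $Y$, has squared norm at most $16s$. Its adjoint is conditional expectation given $Y$, which has the same norm. ∎

*Proof of Theorem 2:* Put $\kappa=144\beta$. Let $\mathcal M$ be the class of probability measures with density proportional to $e^{-f(\theta)}\prod_ip_i(\theta_i)$, where each $p_i$ is positive and log-concave on $(0,1)$. Every member of $\mathcal M$ satisfies Lemma 11. By Prékopa's theorem, its marginals are log-concave.

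Draw $\theta\sim\pi_f$. Fix an integer $N$, set $s=n/(32\kappa N)$, and perform $N$ rounds of observation. In each round, choose $\ell$ uniformly among the $2n$ functions $\theta_i$ and $1-\theta_i$. Then observe a Gamma variable $Y$ with shape $s$ and rate $\ell(\theta)$. This multiplies the posterior density by a constant times $\ell^se^{-Y\ell}$, so the posterior stays in $\mathcal M$.

Let $\nu$ be the posterior before a round. If $\ell$ involves coordinate $i$, the expected decrease in the posterior variance of $h$ is $\operatorname{Var}\mathbb E_\nu[h\mid Y]$. Since $Y$ depends on $\theta$ only through $\theta_i$, Lemma 12 bounds this by $16s\operatorname{Var}\mathbb E_\nu[h\mid\theta_i]$. Averaging over $\ell$ and applying Lemma 11, the expected decrease is at most
$$
\frac{16s\kappa}{n}\operatorname{Var}_\nu h=\frac1{2N}\operatorname{Var}_\nu h.
$$
The final posterior $\nu_N$ therefore satisfies
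$$
\mathbb E\operatorname{Var}_{\nu_N}h\ge\Big(1-\frac1{2N}\Big)^N\operatorname{Var}_{\pi_f}h\ge\tfrac12\operatorname{Var}_{\pi_f}h.\tag{7}
$$

As $N\to\infty$ with $n$ fixed, the total exponent of each $\ell$ converges in probability to $1/(64\kappa)$. With probability tending to one, all $2n$ exponents are at least $1/(128\kappa)$. On this event, $\nu_N\propto e^{-V-\Phi}$ with $V$ convex and
$$
\Phi=-\frac1{128\kappa}\sum_i\log[\theta_i(1-\theta_i)],\qquad\nabla^2\Phi\succeq\frac1{256\kappa}\operatorname{diag}\big([\theta_i(1-\theta_i)]^{-2}\big).
$$
For a measure of this form, the Brascamp–Lieb inequality [25] gives $\operatorname{Var}h\le\mathbb E\langle(\nabla^2\Phi)^{-1}\nabla h,\nabla h\rangle$. Off the event, we bound the variance by $\|h\|_\infty^2$. Since $\mathbb E\nu_N=\pi_f$, letting $N\to\infty$ in (7) proves (4) with constant $512\kappa$. ∎

The next two lemmas pass from a Poincaré inequality to a Metropolis chain.

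**Lemma 13.** Suppose that a random vector $z$ satisfies $\operatorname{Var}u(z)\le C\,\mathbb E|\nabla u(z)|^2$ for all bounded $C^1$ functions $u$. Let $y=z+\xi$, where $\xi$ is independent of $z$ and has independent coordinates. Suppose that their common density is a rescaled copy of $\phi$ or a Gaussian, with Fisher information $I\ge1/C$. Then, for all bounded measurable $h$ and $G$,
$$
\operatorname{Var}h(z)\le2CI\;\mathbb E[h(z)-G(y)]^2.
$$

*Proof:* Put $u(z)=\mathbb E[G(y)\mid z]$. Each $\partial_iu$ is the conditional covariance of $G(y)$ with the $i$-th score of the noise. The scores are centred and orthogonal, with variance $I$. Bessel's inequality gives $|\nabla u|^2\le I\operatorname{Var}(G\mid z)$. Hence
$$
\operatorname{Var}h\le2\,\mathbb E(h-u)^2+2CI\,\mathbb E\operatorname{Var}(G\mid z).
$$
To conclude, note that $\mathbb E(h-G)^2=\mathbb E(h-u)^2+\mathbb E\operatorname{Var}(G\mid z)$. ∎

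For a two-stage proposal with this observation, take $G(y)=\mathbb E[h(\tilde\theta)\mid y]$. Jensen's inequality gives, with $T=2CI$,
$$
\operatorname{Var}_{\pi_f}h\le T\;\mathbb E[h(\theta)-h(\tilde\theta)]^2,\qquad\theta\sim\pi_f.\tag{8}
$$

**Lemma 14.** Let $f\in\mathcal F_\beta$, and let a two-stage proposal satisfy (8) with $T\ge1$. Put $\zeta=\mathbb P\{|f(\theta)-f(\tilde\theta)|>2\}$ for $\theta\sim\pi_f$. Let $R_\theta$ be distributions on $[e^{-1},e]$. Consider the chain on pairs $(\theta,w)$ that proposes $\tilde\theta$, draws $\tilde w\sim R_{\tilde\theta}$, and accepts with probability
$$
\min\big\{1,\ (\tilde w/w)\,e^{f(\theta)-f(\tilde\theta)}\big\}.
$$
Its equilibrium is $\hat\pi\propto w\,\pi_f(d\theta)R_\theta(dw)$, its transition operator is positive semidefinite, and
$$
\operatorname{Var}_{\hat\pi}h\le KT\big[\mathcal E(h)+\zeta\|h\|_\infty^2\big].\tag{9}
$$
Started from $\lambda(d\theta)R_\theta(dw)$, its total variation distance from $\hat\pi$ after $k$ steps is at most
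$$
Ke^{\beta/2-ck/T}+Ke^\beta\sqrt{T\zeta}.\tag{10}
$$

*Proof:* Let $\bar\lambda=\lambda(d\theta)R_\theta(dw)$ and $\bar\pi=\pi_f(d\theta)R_\theta(dw)$. The proposal operator $Q$ is self-adjoint on $L^2(\bar\lambda)$, and $\langle h,Qh\rangle=\mathbb E(\mathbb E[h\mid y])^2\ge0$. The chain is thus a Metropolis chain with target $\hat\pi$.

Let $P$ be its transition operator and let $\hat p=d\hat\pi/d\bar\lambda$. Positivity follows by an argument of Baxendale [26]. Dropping the nonnegative contribution of rejections,
$$
\langle h,Ph\rangle_{\hat\pi}\ge\int_0^\infty\big\langle h1_{\{\hat p>u\}},\,Q(h1_{\{\hat p>u\}})\big\rangle_{\bar\lambda}\,du\ge0.
$$

Let $\bar h(\theta)=\int h(\theta,w)R_\theta(dw)$. For $(\theta,w)\sim\bar\pi$,
$$
\mathbb E[h(\theta,w)-h(\tilde\theta,\tilde w)]^2\ge\mathbb E[\bar h(\theta)-\bar h(\tilde\theta)]^2+\mathbb E\operatorname{Var}(h\mid\theta)\ge T^{-1}\operatorname{Var}_{\bar\pi}h.
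$$
Moreover, $e^{-2}\le d\hat\pi/d\bar\pi\le e^2$, and the acceptance probability is at least $e^{-4}$ whenever $|f(\theta)-f(\tilde\theta)|\le2$. This proves (9).

The density of the chain relative to $\hat\pi$ is $h_k=P^kh_0$, and $0\le h_k\le e^{\beta+2}$. Let $v_k=\operatorname{Var}_{\hat\pi}h_k$, so that $v_0\le e^{\beta+2}$. Since $P^2\preceq P$,
$$
v_{k+1}\le v_k-\mathcal E(h_k)\le(1-c/T)\,v_k+K\zeta e^{2\beta}.
$$
Iterating, and bounding the total variation distance by $\sqrt{v_k}$, gives (10). ∎

*Proof of Theorem 1:* Use the coordinates $z_i=z(\theta_i)$, for which $\partial/\partial z_i=\theta_i(1-\theta_i)\partial_i$. Theorem 2 gives the hypothesis of Lemma 13 with $C=K\beta$. The noise has Fisher information $10\beta^2$. Thus (8) holds with $T=K\beta^3$.

Let $v$ be a subgradient of $f$ at an interior point $\theta$. Moving each coordinate by $\operatorname{sign}(v_i)\,\theta_i(1-\theta_i)$ leads to a point of $\Theta$. Since $0\le f\le\beta$,
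$$
\sum_i|v_i|\,\theta_i(1-\theta_i)\le\beta.
$$
Hence $f$ is $\beta$-Lipschitz in $z$ for the maximum norm. A proposal changes each $z_i$ by at most $2/\beta$, so $\zeta=0$. Lemma 14 with $w\equiv1$ gives both assertions. ∎

*Proof of Corollary 3:* It suffices to treat bounded $h$. Lemma 13 with $G=\mathbb E_{\pi_f}[h\mid y]$ gives $\operatorname{Var}h\le K\beta^3\,\mathbb E\operatorname{Var}(h\mid y)$.

Given $y$, the law of $\theta$ is a product measure reweighted by $e^{-f}$, and $f$ varies by at most 2 on its support. Variances and expected conditional variances are infima of integrals of squares, so this reweighting changes them by bounded factors. The Efron–Stein inequality for the product measure therefore gives
$$
\operatorname{Var}(h\mid y)\le K\sum_i\mathbb E[\operatorname{Var}(h\mid y,\theta_{-i})\mid y].
$$
Take expectations, and use $\mathbb E\operatorname{Var}(h\mid y,\theta_{-i})\le\mathbb E\operatorname{Var}(h\mid\theta_{-i})$. ∎

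The upper bounds on the gap use the following observation. For a proposal kernel $Q$, let $\mathsf s$ be the average of $\lambda(d\theta)Q(\theta,d\theta')$ and its transpose. This measure has mass at most one and does not depend on $f$. The two measures have densities $b$ and $2-b$ relative to $\mathsf s$. With $p=d\pi_f/d\lambda$, the stationary measure of accepted moves is
$$
\min\{p(\theta)b,\ p(\theta')(2-b)\}\,\mathsf s\ \le\ \sqrt{p(\theta)p(\theta')}\;\mathsf s.\tag{11}
$$

*Proof of Proposition 4:* (i) Let $D=\max_i\theta_i-\min_i\theta_i$, $f=\beta D$ and $h=\sum_i\theta_i$. Under $\pi_f$, the density of $D$ is proportional to $D^{n-2}(1-D)e^{-\beta D}$. Hence $\mathbb ED\le(n-1)/\beta\le1/10$. Given the differences between coordinates, $h$ is uniform on an interval of length $n(1-D)$. Thus $\operatorname{Var}h\ge n^2/15$, while the sum in (4) is at most $n$.

Under $q_\beta$, the increments $\tilde\theta_i-\theta_i$ are conditionally independent and of size $O(1/\beta)$. Their conditional means are $O(\beta^{-2})$, because in the coordinate $z$ each stage has a density within a factor $e^{2/\beta}$ of a symmetric one. Hence $\mathcal E(h)\le K(n\beta^{-2}+n^2\beta^{-4})\le K/\beta$.

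(ii) Let $x$ denote the first three coordinates of $\theta$. Choose a random line in $\mathbb R^3$ with uniform direction $u$. Let its offset from the centre of the cube be uniform in the disc of radius $1/4$ in $u^\perp$. Let $f$ be $\beta/2$ times the distance from $x$ to this line.

Then $f\in\mathcal F_\beta$ and $p\le K\beta^2e^{-f}$. The function $h=u\cdot x$ has density at most $K$ under $\pi_f$, so its variance is at least $c$.

Let $d_\perp$ be the length of the projection of $x-x'$ on $u^\perp$. By the triangle inequality, the average of $\sqrt{p(\theta)p(\theta')}$ over the offset is at most $Ke^{-\beta d_\perp/8}$. The average of this over $u$ is at most $K(\beta|x-x'|)^{-2}$. By (11), the average of $\mathcal E(h)$ over lines is at most $K\beta^{-2}$. ∎

*Proof of Corollary 5:* Let $v_J$ be the chi-square divergence of $P_{\theta_{k_J}}$ from $\pi(\cdot\,;J,\delta)$, with $v_0=0$. Consecutive targets have density ratio at most $1+1/\delta$. Stage $J$ lasts at least $J^{1/a-1}$ steps. Theorem 1 and positivity give
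$$
v_J\le\exp\big(-c_\delta J^{1/a-4}\big)\,(1+1/\delta)\,(1+v_{J-1}),
$$
where $c_\delta>0$ depends only on $\delta$. The exponential factor tends to zero, so $v_J$ is bounded in terms of $a$ and $\delta$. Substituting this bound on the right proves the claim. ∎

*Proof of Corollary 6:* The parameters (5) satisfy (2), and they satisfy (1) with $\sigma=(1+\rho)/2$. After $K\beta^4$ steps, the bound (3) is at most $e^{-\beta}\le(1-\rho)/8$.

If $U$ is within $1/\beta$ of a concave $U_0$, the corresponding functions in (2) satisfy $|f-f_0|\le J/(\delta\beta)\le1$. Apply Lemma 14 to $f_0$, with the deterministic weight $w=e^{f_0-f}$. ∎

*Proof of Theorem 7:* Let $n=\lfloor\exp\sqrt{\beta/80}\rfloor$, which we may assume large, and let $t=n^{1/4}$. Let $B$ be the unit ball of $\mathbb R^n$, with uniform probability measure $\lambda_B$. Let $S=\{\theta\in B:|\theta|\ge1-n^{-3/4}\}$, so that $\lambda_B(B\setminus S)\le e^{-n^{1/4}}$. Call a pair in $S\times S$ *far* if its distance is at least $n^{-1/8}$.

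We first construct a random convex function. Let $\Psi$ be the upper tail of the standard normal distribution. Let $\mathcal A$ be a Poisson process whose intensity is $(\log n)/\Psi(t)$ times the standard Gaussian measure on $\mathbb R^n$. Define
$$
F(\theta)=8t\log n\cdot\max_{u\in\mathcal A}(u\cdot\theta-t)_+,
$$
with $F=0$ if $\mathcal A$ is empty.

For $v\ge0$, let $m_\theta(v)$ be the expected number of points with $u\cdot\theta>t+v/(8t\log n)$. Then $\mathbb P\{F(\theta)\le v\}=e^{-m_\theta(v)}$. The bounds $x\le-(\log\Psi)'(x)\le x+1/x$ give
$$
m_\theta(v)\le e^{-v/(8\log n)}\log n\quad(\theta\in B),\qquad m_\theta(v)\ge\log n-\frac v4-1\quad(\theta\in S).\tag{12}
$$
The second inequality needs checking only for $v\le4\log n$. In that range, $m_\theta(v)\ge\exp\big(-\frac{v}{4\log n}-6n^{-1/4}\big)\log n$.

The midpoint of a far pair has squared norm at most $1-n^{-1/4}/4$. The expected number of points with both $u\cdot\theta>t$ and $u\cdot\theta'>t$ is therefore at most $e^{-n^{1/4}/8}\log n\le1$. Hence
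$$
\mathbb P\{F(\theta)\le v,\ F(\theta')\le v'\}\le e^3n^{-2}e^{(v+v')/4}.
$$
Integrating against $\frac14e^{-(v+v')/2}$ gives, for far pairs,
$$
\mathbb E\,e^{-[F(\theta)+F(\theta')]/2}\le Kn^{-2}.\tag{13}
$$

Let $Z=\int_Se^{-F}d\lambda_B$. By (12), $\mathbb EZ\ge1/(2n)$. Pairs in $S\times S$ that are not far have measure at most $n^{-n/8}$, so (13) gives $\mathbb EZ^2\le Kn^{-2}$. The Paley–Zygmund inequality yields $\mathbb P\{Z\ge1/(4n)\}\ge c$.

Next, take $n^6$ independent copies $F_j$, and define
$$
\Theta=\{\theta\in B:F_j(\theta)\le\beta\text{ for all }j\}.
$$
The following four properties hold with probability tending to one.

1. A fraction at least $c$ of the indices satisfy $Z_j\ge1/(4n)$. Call these indices *good*.
2. Every $F_j$ is $n$-Lipschitz. Indeed, the expected total number of points with $|u|>2\sqrt n$ is at most $n^6e^{\sqrt n-n/2}$.
3. For all far pairs, the average over $j$ of $e^{-[F_j(\theta)+F_j(\theta')]/2}$ is at most $Kn^{-2}$. To see this, take an $n^{-3}$-net of the far pairs, of size at most $e^{Kn\log n}$. At each net point, Hoeffding's inequality bounds the probability of exceeding the mean in (13) by $n^{-2}$ by $e^{-2n^2}$. Property 2 extends the estimate to all far pairs.
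4. $\lambda_B(B\setminus\Theta)\le n^{-2}$. Indeed, $\beta\ge80\log^2n$, so by (12) the expectation of this measure is at most $n^{-4}\log n$.

Fix a realization with these properties. Then $\Theta$ is a convex body and every $F_j$ belongs to $\mathcal F_\beta$. For good $j$, the target $\pi_j=\pi_{F_j}$ has density at most $8ne^{-F_j}$ relative to $\lambda$. In particular, every ball of radius $1/2$ has mass at most $Kn2^{-n}$, so $\sum_i\operatorname{Var}_{\pi_j}\theta_i\ge c$.

Finally, fix any proposal and use the coordinates as test functions. Divide the accepted moves into short moves, moves with an endpoint outside $S$, and far pairs. By (11),
$$
c\cdot\operatorname{gap}_j\le n^{-1/4}+Kne^{-n^{1/4}}+Kn\int_{\rm far}e^{-[F_j(\theta)+F_j(\theta')]/2}\,d\mathsf s.
$$
By properties 1 and 3, the last term averages to at most $K/n$ over the good indices. Some good index therefore has gap at most $Kn^{-1/4}\le e^{-c\sqrt\beta}$. ∎

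*Proof of Theorem 8:* In this proof, $\lambda$ and $\pi_f$ refer to $\Theta_r$. A centred convex body with identity covariance contains the unit ball $B$ [27]. Hence $\Theta\supset\Theta_r+rB$, and $f$ is $(\beta/r)$-Lipschitz on $\Theta_r$.

For every unit vector $u$, log-concavity gives $\mathbb E_\lambda e^{c|u\cdot\theta|}\le2$. Since $\pi_f\le e^\beta\lambda$, the covariance of $\pi_f$ has operator norm at most $K\beta^2$. By [16, Theorem 1.1], the Poincaré constant of a log-concave measure is at most a universal multiple of this norm. Lemma 13, with $z=\theta$ and $I=\tau$, now gives (8) with $T=K\beta^2\tau$.

Suppose that $\theta\sim\lambda$. Given $y$, the points $\theta$ and $\tilde\theta$ are independent and have the same $\tau$-strongly log-concave law. Gaussian concentration for such laws gives
$$
\mathbb P\{|f(\theta)-f(\tilde\theta)|>2\}\le2e^{-\tau r^2/\beta^2}=2e^{-K_0M}.
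$$
Therefore $\zeta\le2e^{\beta-K_0M}$.

Each of $\beta$, $M$, $1/r$ and $1/\eta$ is at most $e^M$. For a sufficiently large universal $K_0$, the second term in (10) is thus at most $\eta/2$. The first term is at most $\eta/2$ once $k\ge KTM$. ∎

*Proof of Proposition 9:* Let $g(x,\theta)=e^x-\delta$, with $x$ in the interval $[\log\delta,\log(1+\delta)]$. Let $p_0$ be the density $\phi$ rescaled to this interval. Let $\psi\ge0$ be a nonzero smooth function supported in its interior. Choose an even integer $d$ with $a(d/2-1)>1$, and put
$$
p_t=p_0+t\,\psi^{(d)}.
$$
For small $|t|$, these are probability densities whose Fisher information is bounded by some $I$. The two criteria are defined by drawing $x$ from $p_{t\theta}$ and from $p_{-t\theta}$. They are affine, with slopes $\pm5\epsilon$, where $5\epsilon=t\int e^x\psi(x)\,dx$.

Algorithm II uses a batch only through $x_1+\dots+x_J$. By Stam's inequality [28], the convolution power $p_t^{*m}$ has Fisher information at most $I/m$. Hence $\|(p_t^{*m})'\|_1\le\sqrt{I/m}$. Now
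$$
\partial_t\,p_t^{*J}=J\,\psi^{(d)}*p_t^{*(J-1)}.
$$
For $J>d$, move the $d$ derivatives onto $d$ separate blocks of $\lfloor(J-1)/d\rfloor$ factors. This gives
$$
\|p_{t\theta}^{*J}-p_{-t\theta}^{*J}\|_1\le A\,t\,J^{1-d/2},
$$
with $A$ independent of $t$, $\theta$ and $J$. After enlarging $A$, the bound holds for all $J\ge1$.

Each iteration draws at most two batches, and $\sum_kJ_k^{1-d/2}<\infty$. For small $t>0$, the runs on the two criteria can therefore be coupled to agree forever with probability at least $0.9$, whatever the proposals. The two sets $\Theta(\epsilon,\frac14)$ are $[0.55,1]$ and $[0,0.45]$. They are disjoint, so the two success probabilities sum to at most $1.1$. ∎

*Proof of Theorem 10:* Algorithm II has the form of the chain in Lemma 14, with weights
$$
w=\prod_{j=1}^J\frac{g(x_j,\theta)+\delta}{U(\theta)+\delta},
$$
except that $w$ need not lie in $[e^{-1},e]$. We have $\mathbb Ew=1$ and $\operatorname{Var}w\le e^{J/(4\delta^2)}-1\le\frac12$.

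The variable $\log w$ is a sum of $J$ independent terms, each confined to an interval of length $1/\delta$. Hoeffding's lemma and Jensen's inequality give $-\frac18\le\mathbb E\log w\le0$. Hoeffding's inequality then gives, for every $\theta$,
$$
\mathbb P\{|\log w|>1\}\le2e^{-\delta^2/J}.
$$

Let $\hat w$ be $w$ clipped to $[e^{-1},e]$. The chains that use $w$ and $\hat w$ agree for $k$ steps, except with probability at most $2(k+1)e^{-\delta^2/J}$. By Cauchy–Schwarz,
$$
|\mathbb E\hat w-1|\le\mathbb E\big[|w-1|\,1_{\{|\log w|>1\}}\big]\le e^{-\delta^2/(2J)}.
$$
The $\theta$-marginal of the equilibrium of the clipped chain is therefore within $Ke^{-\delta^2/(2J)}$ of the target in total variation. Apply Lemma 14 to the clipped chain, with the values of $T$ and $\zeta$ found in the proofs of Theorems 1 and 8. ∎
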